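# Ultrametric trees of any depth for the ground states of the 3-spin glass on random lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a Poissonian random lattice, decimation sorts the ground states (GS) of the 3-spin glass into one level of clusters. Other degree distributions are shown to produce any number of levels. Given overlaps $0=q_0<\dots<q_r=1$ and a tolerance $\epsilon$, we construct a bounded degree distribution for which decimation removes no spin and, with high probability, all GS are unfrustrated and form an ultrametric tree of depth $r$, with overlaps within $\epsilon$ of the $q_j$. Every level branches exponentially, and clusters are separated by extensive barriers. In a weak Gaussian random field at low positive temperature, the overlap distribution of such models can be brought arbitrarily close to any law on $[0,1]$. The examples have small entropy, and this is unavoidable: on any large lattice, unfrustrated GS of entropy $s$ violate ultrametricity by at least $s^2/4-o(1)$.

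---

In Parisi's theory the pure states of a mean-field spin glass lie on a tree, whose depth is the number of steps of replica symmetry breaking (RSB) [1]. For fully connected models, examples with two steps [2] and with arbitrarily many [3] are now known. At finite connectivity the hierarchical formula for the free energy has been proved for a class of models [4], but it leaves the depth undetermined. The best understood diluted system is the 3-spin glass on a Poissonian lattice. Its clusters of ground states (GS) were constructed by a decimation of spins, by Cocco, Dubois, Mandler and Monasson [5] and independently in [6], and they form a single level. Ref. [5] ends by asking how the construction extends to other random lattices, and names continuous RSB as a further goal.

We show here that the one-level picture does not survive a change of the degree distribution. Keeping the Hamiltonian and the uniformly random wiring, and choosing only this distribution, we obtain trees of any depth, with overlaps and relative entropies prescribed to any accuracy. The statement covers all pairs of GS, not only typical ones. Decimation cannot start on our lattices. We detect the levels instead by removing a few interactions and pinning the spins they contained. The same examples have, in a weak random field, an arbitrary number of peaks in their equilibrium overlap distribution.

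The Hamiltonian is

$$H=-\sum_{(ijk)}J_{ijk}\,S_iS_jS_k ,\tag{1}$$

where the sum runs over $M$ triplets, or plaquettes, of $N$ Ising spins, and the couplings are independent uniform signs. The degree $\ell_i$ of spin $i$ is the number of plaquettes containing it. A *degree law* is a probability generating function $\Lambda(y)=\sum_{\ell=2}^D\Lambda_\ell y^\ell$, and we put $c=\Lambda'(1)/3$. For $N$ a multiple of 3, draw independent degrees from $\Lambda$ and a Poisson variable $M$ of mean $cN$, conditioned on $\sum_i\ell_i=3M$. The lattice is uniform among those with these degrees and three distinct spins per plaquette. "Whp" means with probability tending to one as $N\to\infty$.

Let $A$ be the $M\times N$ incidence matrix over $\mathbb F_2$, and $K$ its kernel. Two configurations differ by a vector $x\in\mathbb F_2^N$, which we identify with its support. Their overlap is $q=1-2|x|/N$, and they frustrate the same plaquettes exactly when $x\in K$.

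Decimation repeatedly removes a spin of degree one with its plaquette. For Poisson degrees it leaves an extensive core above $c\simeq0.818$, and up to the frustration threshold $c\simeq0.918$ the GS of the core label the clusters [5–7]. After a correction for short cycles, these clusters are well separated and internally connected by small steps [8,9]. Their distances were computed by the cavity method in [10]. For general degrees, the number of GS is governed by

$$\Phi(b)=\Lambda(1-b^2)-c\,(1-3b^2+2b^3),\qquad 0\le b\le1 .\tag{2}$$

As conjectured by Lelarge [11], $\dim K/N\to\max\Phi$ in probability [12]. Moreover, $A$ has full row rank whp if some odd degree has positive probability and $\Phi(b)<\Phi(0)$ for all $b>0$ [13, Theorem 1.1]. It is known that $\Phi$ can have maxima which decimation misses [11,12], that irregular codes can have several decoding transitions [14], and that a hierarchy can be built into a code block by block [15]. We know of no earlier proof of several ultrametric levels of GS on a uniformly wired sparse lattice.

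Our examples lie next to laws for which several maxima of $\Phi$ are tied. Call $\Lambda^0$ *critical* if $\Lambda^0_2,\dots,\Lambda^0_D>0$, its density is $c=1$, and its function $\Phi^0$ is nonpositive. Let $0=b_0<\dots<b_r=1$ be the zeros of $\Phi^0$, and set

$$y_j=1-b_j^2,\qquad q_j=3b_j^2-2b_j^3,\qquad \lambda_\ell=\ell\Lambda^0_\ell/3 .$$

Then

$$\Lambda^0(y_j)=1-q_j,\qquad \sum_\ell\lambda_\ell\,y_j^{\ell-1}=1-b_j .\tag{3}$$

The second identity is stationarity at interior zeros, and is immediate at the endpoints.

The polynomial $\Phi^0$ has degree $2D$, a triple zero at $0$, and multiple zeros at $b_1,\dots,b_r$, so $D\ge r+2$. Given numbers $1=s_0>s_1>\dots>s_r=0$, Hermite interpolation therefore provides a polynomial $\Delta$ of degree at most $D$ with $\Delta(y_j)=s_j-1+q_j$, $\Delta'(0)=0$ and $\Delta'(1)=-3$. For small $t>0$,

$$\Lambda=\Lambda^0+t\Delta\tag{4}$$

is a degree law with $c=1-t$. It has $\Phi=\Phi^0+t\Psi$, where $\Psi(b)=\Delta(1-b^2)+1-3b^2+2b^3$ satisfies $\Psi(b_j)=s_j$. We prove four statements.

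**(A)** *For every $r\ge1$ and every $0=q_0<\dots<q_r=1$, there is a critical law with exactly these $q_j$.*

**(B)** *Fix any critical law, and $s_j,\Delta$ as above. For every small $\epsilon>0$, and every $t>0$ small enough in terms of $\epsilon$, there is $\zeta>0$ such that the following hold whp for the law (4).*

*(i) $H$ is unfrustrated and has $2^{N-M}=2^{tN+o(N)}$ GS.*

*(ii) Any two configurations that each frustrate at most $\zeta N$ plaquettes have overlap within $\epsilon$ of some $q_j$. Call $j$ the depth of the pair. Any three such configurations satisfy*
$$j(S,S'')\ge\min\{j(S,S'),\,j(S',S'')\}.$$

*(iii) For each $j$, the relation "depth at least $j$" divides the GS into clusters of equal size, between $2^{tN(s_j-\epsilon)}$ and $2^{tN(s_j+\epsilon)}$.*

The GS thus form a regular tree that branches exponentially at each of its $r$ levels. A path of single spin flips between different clusters crosses a forbidden range of overlaps with its starting point, so it meets a configuration with more than $\zeta N$ frustrated plaquettes.

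**(C)** *Fix $0=q_0<\dots<q_r=1$, weights $w_0,\dots,w_r>0$ of sum one, and a small $\epsilon>0$. There are a degree law and $a>0$ with the following property at every sufficiently low temperature $T>0$. Add to $H$ the term $-aT\sum_ig_iS_i$, with independent standard Gaussian $g_i$. Then whp the Gibbs overlap distribution, averaged over $g$, gives each window $[q_j-\epsilon,q_j+\epsilon]$ a mass within $\epsilon$ of $w_j$, and gives mass $o(1)$ to the rest.*

**(D)** *On any lattice, if $H$ is unfrustrated and has $2^{sN}$ GS, then some three GS satisfy*
$$q(S,S'')\le\min\{q(S,S'),\,q(S',S'')\}-s^2/4+O(N^{-1/4}).$$

By (D), the tolerance in (B) cannot be removed: ultrametricity to accuracy $\epsilon$ forces $s\le\sqrt{8\epsilon}+o(1)$.

We begin with (A). The $q_j$ determine the $b_j$ and the $y_j$. Consider

$$\Lambda^*(y)=3y-2+2(1-y)^{3/2}=\tfrac34y^2+\tfrac18y^3+\cdots ,$$

the series behind Shokrollahi's capacity-achieving codes [16]. Its coefficients are positive from degree two on, it has $\Lambda^*(1)=1$ and $c=1$, and it makes (2) vanish identically. Let $R$ be its tail beyond degree $D\ge2r+2$. Let $I$ be the polynomial of degree at most $2r+1$ that matches $R$ and $R'$ at $y_0,\dots,y_r$, and put $\omega(y)=\prod_{j=0}^r(y-y_j)^2$.

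The function $R$ is $C^1$ on $[0,1]$ and smooth inside, so the Hermite remainder formula applies:

$$R(y)-I(y)=\frac{R^{(2r+2)}(\xi)}{(2r+2)!}\,\omega(y)\ge0\qquad\text{for some }\xi\in(0,1).$$

For $a_0>0$, set $\Lambda^0=\Lambda^*-(R-I)-a_0\,\omega$. This polynomial agrees with $\Lambda^*$ to first order at the $y_j$, which include $0$ and $1$, and is strictly smaller elsewhere on $[0,1]$. As $D\to\infty$, $R\to0$ in $C^1[0,1]$, so the coefficients of $I$ tend to zero. For $a_0$ small and $D$ large, the coefficients of $\Lambda^0$ in degrees $2,\dots,D$ are therefore positive. This proves (A).

Statement (B)(i) follows from the full rank theorem once we check that $\Phi(b)<\Phi(0)=t$ for $b>0$. Near zero, $\Phi(b)-t=-2(1-t)b^3+O(b^4)$, uniformly in small $t$. Near $b_1,\dots,b_r$ we have $\Phi^0\le0$ and $\Psi<1$. Elsewhere $\Phi^0$ is below a negative constant. The condition thus holds for small $t$.

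The proof of (ii) and (iii) has three stages. We remove a few plaquettes and compute how the entropy responds to pinning their spins. From this response we assign levels to the freed spins. We then put the plaquettes back, and use a first moment bound conditioned on the levels.

We work in the configuration model. Spin $i$ carries $\ell_i$ legs, each plaquette has three ordered slots, and legs are matched to slots uniformly. The degrees are fixed, with empirical law tending to $\Lambda$. Since they are bounded, the probability that no plaquette repeats a spin stays away from zero, and whp statements carry over to our ensemble.

To *pin* spin $i$ is to impose $x_i=0$. Consider a configuration model with bounded degrees and $\tilde cN+o(N)$ plaquettes, in which some spins are pinned before the matching is drawn. Suppose $N^{-1}\sum_{i\text{ unpinned}}y^{\ell_i}\to\tilde\Lambda(y)$, with $\tilde\Lambda'(1)>0$. Then the dimension of the pinned kernel, divided by $N$, tends in probability to

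$$\max_{0\le b\le1}\ \big[\tilde\Lambda(1-b^2)-\tilde c\,(1-3b^2+2b^3)\big].\tag{5}$$

This is a case of [12, Theorem 1.1]. For bounded column and row degrees with generating functions $\mathcal D$ and $\mathcal K$, that theorem gives the limiting nullity per column as

$$\max_{0\le z\le1}\Big[\mathcal D\Big(1-\frac{\mathcal K'(z)}{\mathcal K'(1)}\Big)-\frac{\mathcal D'(1)}{\mathcal K'(1)}\big(1-\mathcal K(z)-(1-z)\mathcal K'(z)\big)\Big].$$

It transfers to the configuration model because switching two legs changes the rank by at most two. The rank is thus concentrated, by Azuma's inequality, and insensitive to $o(N)$ changes of degrees. Deleting the pinned columns gives $\mathcal D=\tilde\Lambda/\tilde\Lambda(1)$ and $\mathcal K(z)=(1-\rho+\rho z)^3$, where $\rho=\tilde\Lambda'(1)/(3\tilde c)$. The substitution $b=1-\rho+\rho z$ yields (5) with $b\ge1-\rho$. This restriction can be dropped, since the bracket in (5) has derivative at least $6\tilde c\,b(1-\rho-b)$.

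We choose $\eta$ small in terms of $\epsilon$, then $\kappa$ small in terms of $\eta$, then $t$, and finally $\zeta$. Put $\delta=t/\kappa$ and $m=\lfloor\delta N\rfloor$, so that $\kappa m\sim tN$. From now on, $o(m)$ denotes a quantity that is whp at most $\gamma(t)m$ in absolute value, where $\gamma(t)\to0$ as $t\to0$ at fixed $\eta,\kappa$. Constants in $O(\eta)$ depend only on $\Lambda^0$ and the $s_j$.

Remove $m$ plaquettes chosen uniformly at random. Call the $3m$ freed legs *cavities*, and let $G'$ be the remaining lattice together with its cavities. The degree $\ell(e)$ of a cavity $e$ is the original degree of its spin, and pinning $e$ means pinning that spin. Pin the cavities independently, with probability $\vartheta_\ell$ for those of degree $\ell$. Let $\nu(\vartheta)$ be the mean dimension of the pinned kernel, given $G'$.

Formula (5) applies with $\tilde c=1-t-\delta$ and

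$$\tilde\Lambda(y)=\sum_\ell\Lambda_\ell\Big[y+\frac{\delta}{1-t}\,(1-y-\vartheta_\ell)\Big]^\ell .$$

The convergence holds in $L^1$, so it holds for the conditional mean $\nu/N$ too. With $y=1-b^2$, the bracket in (5) equals

$$\Phi^0(b)+\delta\Big[\kappa\Psi(b)+3\sum_\ell\lambda_\ell y^{\ell-1}(b^2-\vartheta_\ell)+1-3b^2+2b^3\Big]+O(\delta^2).$$

As $\delta\to0$, its maximum divided by $\delta$ tends to the largest value of the first-order coefficient on the zeros of $\Phi^0$. Using (3), we get for each fixed $\vartheta$

$$\nu(\vartheta)=m\max_{0\le j\le r}\Big[\kappa s_j+1-b_j^3-3\sum_\ell\lambda_\ell\,\vartheta_\ell\,y_j^{\ell-1}\Big]+o(m).\tag{6}$$

When all $\vartheta_\ell$ equal $\theta$, term $j$ is $\kappa s_j+1-b_j^3-3\theta(1-b_j)$. Terms $j-1$ and $j$ cross at

$$\theta_j=\frac{b_j^3-b_{j-1}^3+\kappa(s_{j-1}-s_j)}{3(b_j-b_{j-1})}.\tag{7}$$

At $\kappa=0$ this is $(b_j^2+b_jb_{j-1}+b_{j-1}^2)/3$. For small $\kappa$ we therefore have $0<\theta_1<\dots<\theta_r<1$. With $\theta_0=0$ and $\theta_{r+1}=1$, term $j$ is the unique maximum on $I_j=(\theta_j,\theta_{j+1})$.

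We now show that almost every cavity freezes at one of the $\theta_j$, and that $G'$ decides which one. Let $p_e(\vartheta)$ be the probability, given $G'$, that the pins on the other cavities force $x=0$ at the spin of $e$. Then

$$\frac{\partial\nu}{\partial\vartheta_\ell}=-\sum_{e:\,\ell(e)=\ell}(1-p_e).$$

Each $p_e$ is nondecreasing, so $\nu$ is convex in each $\vartheta_\ell$. Near a diagonal point $\theta\in I_j$, the maximum in (6) is affine. Bounding the derivative by difference quotients on both sides gives

$$\sum_{e:\,\ell(e)=\ell}\big(1-p_e(\theta)\big)=3m\,\lambda_\ell\,y_j^{\ell-1}+o(m),\qquad\theta\in I_j .\tag{8}$$

By monotonicity, $\sum_e|p_e(u')-p_e(u)|=o(m)$ for any fixed $u<u'$ in $I_j$.

The probability $p(\theta)$ of an increasing event obeys the Moore–Shannon inequality $\theta(1-\theta)p'\ge p(1-p)$ [17]. (Threshold inequalities were applied to erasure probabilities of codes in [18].) It gives

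$$p_e(u')-p_e(u)\ge4(u'-u)\,p_e(u)\big(1-p_e(u')\big).$$

Consequently $\sum_ep_e(u)(1-p_e(u))=o(m)$.

Fix points $u_j\in I_j$. Define the *level* $L(e)$ as the least $j\in\{1,\dots,r-1\}$ with $p_e(u_j)>1/2$, and as $r$ if there is none. The last two estimates give

$$\sum_e\big|p_e(\theta)-\mathbf 1\{L(e)\le j\}\big|=o(m),\qquad\theta\in I_j .\tag{9}$$

For $j=0$ and $j=r$ this comes directly from (8). By monotonicity, (9) is uniform on compact subintervals of $I_j$. Combining (8) and (9),

$$\#\{e:\ \ell(e)=\ell,\ L(e)>j\}=3m\,\lambda_\ell\,y_j^{\ell-1}+o(m).\tag{10}$$

In particular, $3mb_j+o(m)$ cavities have level at most $j$. We need two further facts about $G'$.

**(F1)** *Pinning all cavities of level at most $j$ leaves a kernel of dimension at least $m(\kappa s_j+1-b_j^3)-o(m)$.*

To see this, let $\varphi(\theta)$ be the mean dimension when these cavities are pinned, and the others are pinned with probability $\theta$. It is convex for the same reason as $\nu$. Also

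$$0\le\nu(\theta)-\varphi(\theta)\le\sum_{L(e)\le j}\big(1-p_e(\theta)\big),$$

which is $o(m)$ on $I_j$. For $u<u'$ in $I_j$, convexity gives $\varphi(0)\ge[u'\varphi(u)-u\varphi(u')]/(u'-u)$. Inserting (6) proves (F1).

**(F2)** *In each level $j$, independently, pin a uniformly random set of $m[b_j^3-b_{j-1}^3+\kappa(s_{j-1}-s_j)]+o(m)$ cavities. The remaining kernel has dimension $o(m)$.*

To see this, give the cavities independent uniform times $\tau_e\in[0,1]$ and pin them in that order. Let $B$ be the set of those whose pin lowers the dimension. Pinning $B$ is equivalent to pinning every cavity, and leaves dimension $\nu(1)=o(m)$. Given $\tau_e=\theta$, cavity $e$ belongs to $B$ with probability $1-p_e(\theta)$. Hence, for $B^*=\{e:\tau_e<\theta_{L(e)}\}$, equation (9) gives

$$\mathbf E\big[\,|B\,\triangle\,B^*|\ \big|\ G'\big]=\int_0^1\sum_e\big|p_e(\theta)-\mathbf 1\{\theta>\theta_{L(e)}\}\big|\,d\theta=o(m).$$

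The dimension left by pinning $B^*$ thus has conditional mean $o(m)$. It changes by at most one when a single $\tau_e$ changes, so it is itself $o(m)$. Finally, realize the sets in (F2) as the earliest cavities of each level. By (7) and (10), their union differs from $B^*$ in $o(m)$ elements. This proves (F2).

We now restore the plaquettes. Given $G'$, the cavities fill the $3m$ slots in uniformly random order. The *class* of a cavity is the pair formed by its level and its degree. By (10), each class has a proportion bounded below in terms of $\Lambda^0$. The *pattern* $\pi$ of a restored plaquette is its ordered triple of classes. The number $n_\pi$ of plaquettes of pattern $\pi$ is $m$ times the product of the three proportions, up to $o(m)$.

In each restored plaquette, call *pivot* the first slot of maximal level in the order $1,2,3$. Let $P$ be the set of cavities in pivot slots. Given the levels in all slots, the part of $P$ in level $j$ is a uniform subset of that level, of size $m(b_j^3-b_{j-1}^3)+o(m)$. Draw a further uniform set $Q_j$ of $\lfloor\kappa m(s_{j-1}-s_j)\rfloor$ non-pivot cavities of level $j$, which is possible since $\theta_j<1$. Put $Q=\bigcup_jQ_j$. By (F2), pinning $P\cup Q$ in $G'$ leaves dimension $o(m)$. Pinning $P$ alone therefore leaves at most $2\kappa m$ whp, for small $t$.

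Condition on $G'$, the patterns, the cavity in each pivot slot, and $Q$, and assume the estimates above. The non-pivot cavities of each class still fill the non-pivot slots of that class in uniformly random order. For $x\in\mathbb F_2^N$, give each cavity the sign $(-1)^{x_i}$ of its spin. Let $\mu_\alpha(x)$ be the mean sign of the non-pivot cavities of class $\alpha$; it is fixed by the conditioning.

For a pattern with non-pivot classes $\alpha,\beta$, average the two non-pivot signs, and their product, over the plaquettes of that pattern. Call $x$ *regular* if, for every pattern, these three averages are within $\eta$ of $\mu_\alpha$, $\mu_\beta$ and $\mu_\alpha\mu_\beta$. These are their expectations up to $O(1/m)$. By the bounded differences inequality for random permutations, a given $x$ is irregular with probability at most $Ce^{-c_0\eta^2m}$. Here $C$ and $c_0\in(0,8/9]$ depend only on $\Lambda^0$.

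Fix $\sigma\in\mathbb F_2^M$, and consider the vectors $x$ that satisfy $Ax=\sigma$ on the plaquettes of $G'$. For each pattern $\pi$, the restored plaquettes require the sums of their two non-pivot bits to form a specified word $z_\pi(x)\in\mathbb F_2^{n_\pi}$, namely the pivot bits plus $\sigma$. The map $x\mapsto(z_\pi)_\pi$ is fixed by the conditioning, and is at most $2^{2\kappa m}$-to-one.

Permuting the non-pivot pairs among the plaquettes of one pattern preserves both the conditional law and regularity. All words with the same weights are therefore equally likely, jointly with irregularity, and

$$\Pr(Ax=\sigma,\ x\text{ irregular})\le Ce^{-c_0\eta^2m}\prod_\pi\binom{n_\pi}{|z_\pi(x)|}^{-1}.$$

Since $\sum_{z\in\mathbb F_2^n}\binom n{|z|}^{-1}=n+1$, summing over $x$ gives

$$\mathbf E\,\#\{x\text{ irregular}:Ax=\sigma\}\le C\,2^{2\kappa m}\,e^{-c_0\eta^2m}\prod_\pi(n_\pi+1).\tag{11}$$

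The last product is polynomial in $m$.

Take $\kappa\le c_0\eta^2/3$. Take $\zeta$ so small that $2\zeta N\le\eta m$, and that at most $2^{\kappa m}$ vectors $\sigma$ have $|\sigma|\le2\zeta N$. By (11), whp every element of

$$\mathcal L=\{x:\ |Ax|\le2\zeta N\}$$

is regular. The same holds for the second pivot rule, which uses the order $2,1,3$. Note that $\mathcal L$ contains the differences of all pairs considered in (ii).

Comparing the two rules determines the $\mu_\alpha$. Let $x\in\mathcal L$. In pattern $(\alpha,\alpha,\alpha)$ the third slot is a pivot for neither rule, so the two rules give the same $\mu_\alpha$ up to $2\eta$. Next take the pattern $(\beta,\beta,\alpha)$, where the level of $\alpha$ is at most that of $\beta$. Under the second rule the first slot is not the pivot, so its mean sign is $\mu_\beta+O(\eta)$. Under the first rule it is the pivot. Its sign is the product of the other two in all but $\eta m$ plaquettes, so its mean sign is also $\mu_\beta\mu_\alpha+O(\eta)$. Hence

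$$\mu_\beta\,(1-\mu_\alpha)=O(\eta)\qquad\text{whenever }\ \text{level}(\alpha)\le\text{level}(\beta).\tag{12}$$

Taking $\alpha=\beta$ shows that each $\mu_\beta$ is within $O(\eta)$ of $0$ or $1$. If it is near $1$, then so is $\mu_\alpha$ for every class of the same or lower level. There is thus an index $j(x)\in\{0,\dots,r\}$ such that

$$\mu_\alpha(x)=\mathbf 1\{\text{level}(\alpha)\le j(x)\}+O(\eta).\tag{13}$$

This index determines the weight of $x$. Write $j=j(x)$, and consider one slot of one pattern. By regularity and (13), its density of ones is $1/2+O(\eta)$ if this slot and at least one other have level above $j$. In all other cases the density is $O(\eta)$. By (10), the number of cavities of degree $\ell$ carrying a one is therefore

$$\tfrac32\,m\,\lambda_\ell\,y_j^{\ell-1}(1-b_j^2)+O(\eta)m=\tfrac12\,m\,\ell\,\Lambda_\ell^0\,y_j^\ell+O(\eta)m .$$

Give each plaquette the load $\sum x_i/\ell_i\in[0,3/2]$, summed over its three spins. The loads of all $M$ plaquettes add up to $|x|$. By the last formula and (3), the restored plaquettes have mean load $(1-q_j)/2+O(\eta)$.

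Given the whole lattice, the restored plaquettes are a uniform sample. By Hoeffding's inequality, their mean load is within $\eta$ of $|x|/M$, except with probability $2e^{-8\eta^2m/9}$. Since $\dim K=tN+o(N)$, we have $|\mathcal L|\le2^{3\kappa m}$, and a union bound applies. For $t\le\eta$ we conclude that whp

$$1-2|x|/N=q_{j(x)}+O(\eta)\qquad\text{for all }x\in\mathcal L .\tag{14}$$

Suppose $x$, $x'$ and $x+x'$ lie in $\mathcal L$, with $j(x),j(x')\ge j$. By (13), $x$ and $x'$ have density $O(\eta)$ on the non-pivot cavities of level at most $j$, and so does their sum. For small $\eta$ this forces

$$j(x+x')\ge\min\{j(x),j(x')\}.\tag{15}$$

Equations (14) and (15) prove (ii).

By (15), $K_j=\{x\in K:j(x)\ge j\}$ is a subspace, and the clusters in (iii) are its translates. For a lower bound on its dimension, start from the space in (F1). A restored plaquette with three cavities of level at most $j$ imposes no condition on it, and the other restored plaquettes number $m(1-b_j^3)+o(m)$. The vectors that satisfy them all lie in $K_j$, by (13). Hence $\dim K_j\ge\kappa ms_j-o(m)$.

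For the upper bound, repeat the count (11) with $\sigma=0$, without the irregularity event, and only for vectors vanishing on $Q$. The map $x\mapsto(z_\pi)_\pi$ is now $2^{o(m)}$-to-one. By Markov's inequality, the subspace of $K$ vanishing on $Q$ has dimension $o(m)$. So $\dim K_j$ is at most $o(m)$ plus the number of cavities of $Q$ whose spins lie in the support of $K_j$.

A spin in this support carries a one in exactly half of $K_j$. Averaging (13) over $K_j$ shows that the support contains only a fraction $O(\eta)$ of the non-pivot cavities of each level $i\le j$. Given the lattice and the removed plaquettes, $Q_i$ is a uniform sample of these cavities. The sets $Q_i$ with $i>j$ have total size at most $\kappa ms_j$. Therefore

$$\dim K_j\le\kappa m\,\big(s_j+O(\eta)\big)+o(m).$$

Since $\kappa m\sim tN$ and $\kappa$ is fixed before $t$, this completes the proof of (B).

We turn to (C). The field makes the tree of GS into a generalized random energy model, for which we use the following result [19]. Suppose that each node of depth $j-1$ has $e^{N\Gamma_j}$ children, and that the edges to them carry independent centered Gaussians of variance $NW_j$. Let $Z$ be the sum over leaves of the exponential of the total along the path from the root. If $\sqrt{2\Gamma_j/W_j}$ increases with $j$ and stays below one, then

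$$N^{-1}\,\mathbf E\ln Z\to\sum_{j=1}^r\sqrt{2\Gamma_jW_j}.\tag{16}$$

Put $d_j=q_j-q_{j-1}$, $X_j=w_0+\dots+w_{j-1}$ and $Y=\sum_{j=1}^rX_j^2d_j$. Apply (A) and (B) with $s_{j-1}-s_j=X_j^2d_j/Y$, and set $a^2=2t\ln2/Y$. Fix a sample for which $A$ has full row rank and (iii), (14) and (15) hold. Its tree has branching rates

$$\Gamma_j=a^2\big(X_j^2d_j/2+O(\epsilon)\big),$$

and each leaf holds $e^{O(\epsilon)a^2N}$ GS. Constants now depend only on the $q_j$ and $w_j$.

We first divide the spins into layers. Let $U_j$ be the support of $K_j$ for $0<j<r$, let $U_0$ contain all spins, and let $U_r$ be empty. Put $V_j=U_{j-1}\setminus U_j$. Take $x\in\mathcal L$ with $j(x)=k$, and $0<j<r$. For uniform $z\in K_j$, the mean of $2|x+z|$ is $2|x\setminus U_j|+|U_j|$. By (15), $j(x+z)=\min(k,j)$ outside at most one coset of $K_{j+1}$, which is a vanishing fraction of $K_j$. Thus

$$2|x\setminus U_j|+|U_j|=N\big(1-q_{\min(k,j)}+O(\epsilon)\big).$$

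This also holds for $j=0$ and $j=r$. Taking $x=0$ gives $|U_j|$, and subtraction yields

$$|V_j|=N\big(d_j+O(\epsilon)\big),\qquad 2|x\cap V_j|=N\big(d_j\mathbf 1\{j(x)<j\}+O(\epsilon)\big).\tag{17}$$

Multiply the field on $V_j$ by $v_j$. Let $v$ range over a fixed neighbourhood of $(1,\dots,1)$ in which $v_j\le2$ and the ratios $X_j/v_j$ increase with $j$ and stay below one. Up to a constant factor, the partition function is

$$Z=\sum_{\sigma\in\mathbb F_2^M}e^{-2|\sigma|/T}Z_\sigma ,$$

where $Z_\sigma$ sums $\exp\big(a\sum_jv_j\sum_{i\in V_j}g_iS_i\big)$ over the configurations whose set of frustrated plaquettes is $\sigma$.

By (17), the exponents of a pair of GS of depth $k$ have covariance $a^2N\big(\sum_{j\le k}v_j^2d_j+O(\epsilon)\big)$. By Gaussian interpolation, changing covariances by $O(\epsilon)a^2N$ changes $\mathbf E\ln Z_0$ by $O(\epsilon)a^2N$. We may therefore use (16) with $W_j=a^2v_j^2d_j$, bounding the branching numbers from above and below. This gives

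$$\mathbf E\ln Z_0=a^2N\Big(\sum_jv_jX_jd_j+O(\epsilon)\Big).\tag{18}$$

Excited states do not affect this estimate. Each $Z_\sigma$ is a sum over a translate of $K$, so it has the law of $Z_0$. The function $\ln Z_0$ is $2a\sqrt N$-Lipschitz in $g$. Jensen's inequality, the subadditivity of $u\mapsto u^\epsilon$, and Gaussian concentration give

$$\mathbf E\ln Z_0\le\mathbf E\ln Z\le\epsilon^{-1}\ln\mathbf EZ^\epsilon\le\mathbf E\ln Z_0+2\epsilon a^2N+\epsilon^{-1}Me^{-2\epsilon/T}.$$

For small $T$, (18) therefore holds for $F(v)=\mathbf E\ln Z$.

Moreover, $\sum_i|g_i|\le N$ whp. At $v=(1,\dots,1)$, the configurations frustrating more than $\zeta N$ plaquettes then have Gibbs mass at most $2^Ne^{2aN-2\zeta N/T}$, which vanishes for small $T$. So the difference $x$ of two replicas lies in $\mathcal L$ with probability $1-o(1)$, and their overlap lies in one of the windows.

Write $\langle\cdot\rangle$ for the Gibbs average. At $v=(1,\dots,1)$, Gaussian integration by parts and (17) give

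$$\frac{\partial F}{\partial v_j}=2a^2\,\mathbf E\big\langle|x\cap V_j|\big\rangle=a^2N\Big(d_j\,\mathbf E\big\langle\mathbf 1\{j(x)<j\}\big\rangle+O(\epsilon)\Big).$$

Since $F$ is convex, difference quotients in (18) with a fixed step show that this derivative is also $a^2N(X_jd_j+O(\epsilon))$. Hence $\mathbf E\langle\mathbf 1\{j(x)<j\}\rangle=X_j+O(\epsilon)$ for every $j$, and window $j$ has mass $w_j+O(\epsilon)$. Decreasing $\epsilon$ by a constant factor proves (C).

It remains to prove (D). Regard the coordinates as linear forms on $K$. While some nonzero form is shared by more than $\sqrt N$ coordinates, restrict the space to its kernel. This stops after at most $\sqrt N$ steps, at a subspace $K^\circ$ of dimension $k\ge sN-\sqrt N$. Let $f(x)$ be the sum of $(-1)^{x_i}$ over the coordinates that do not vanish on $K^\circ$. For $x\in K^\circ$, the corresponding overlap is a constant plus $f(x)/N$.

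Choose $k$ coordinates that form a basis of the dual of $K^\circ$, and give them independent signs of mean $-u$, where $u=k/(2N)$. Every nonvanishing coordinate then has mean sign $(-u)^n$ for some $n\ge1$. Thus $\mathbf Ef\le-ku+Nu^2$, and some $x\in K^\circ$ has $f(x)\le-k^2/(4N)$.

For uniform $z\in K^\circ$, on the other hand, $f(z)$ has mean zero and variance at most $N^{3/2}$. By Chebyshev's inequality, some $z$ has both $f(z)\ge-2N^{3/4}$ and $f(x+z)\ge-2N^{3/4}$. Take any GS $S$, and obtain $S'$ and $S''$ from it by flipping $z$ and $x$ respectively. These three GS satisfy (D).

The laws $\sum_jw_j\delta_{q_j}$ allowed in (C) are weakly dense among all probability laws on $[0,1]$. Every continuous Parisi distribution on this interval is thus a limit of overlap distributions of 3-spin models with mean degree below three, in weak random fields. This limit involves a sequence of models. We do not resolve the structure inside a window, and we do not prove continuous RSB for a fixed degree law. The frustrated phase of the Poissonian model is also outside our results. Finally, our proof gives no explicit dependence of $t$ on $\epsilon$, and we do not know whether random lattices can reach the order $\sqrt\epsilon$ of entropy allowed by (D).

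---

[1] M. Mézard, G. Parisi and M. A. Virasoro, *Spin Glass Theory and Beyond* (World Scientific, 1987).

[2] A. Auffinger and Q. Zeng, *Existence of two-step replica symmetry breaking for the spherical mixed p-spin glass at zero temperature*, arXiv:1802.02991.

[3] P. M. Aronow and P. Lopatto, *Replica symmetry breaking at arbitrary depth*, arXiv:2609.05317.

[4] D. Panchenko, *The Mézard–Parisi formula*, arXiv:2610.39545.

[5] S. Cocco, O. Dubois, J. Mandler and R. Monasson, Phys. Rev. Lett. **90**, 047205 (2003).

[6] M. Mézard, F. Ricci-Tersenghi and R. Zecchina, J. Stat. Phys. **111**, 505 (2003).

[7] O. Dubois and J. Mandler, *The 3-XORSAT threshold*, Proc. 43rd FOCS (2002).

[8] D. Achlioptas and M. Molloy, Random Struct. Algorithms **46**, 197 (2015).

[9] M. Ibrahimi, Y. Kanoria, M. Kraning and A. Montanari, *The set of solutions of random XORSAT formulae*, arXiv:1107.5377.

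[10] T. Mora and M. Mézard, *Geometrical organization of solutions to random linear Boolean equations*, arXiv:cond-mat/0609099.

[11] M. Lelarge, *Bypassing correlation decay for matchings with an application to XORSAT*, Proc. IEEE Information Theory Workshop (2013).

[12] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich and M. Rolvien, *The rank of sparse random matrices*, Random Struct. Algorithms (2023); arXiv:1906.05757.

[13] A. Coja-Oghlan, P. Gao, M. Hahn-Klimroth, J. Lee, N. Müller and M. Rolvien, *The full rank condition for sparse random matrices*, Combin. Probab. Comput. (2024); arXiv:2112.14090.

[14] C. Méasson, A. Montanari and R. Urbanke, IEEE Trans. Inf. Theory **54**, 5277 (2008).

[15] N. Merhav, IEEE Trans. Inf. Theory **55**, 1250 (2009).

[16] M. A. Shokrollahi, *New sequences of linear time erasure codes approaching the channel capacity*, Proc. AAECC-13 (1999).

[17] E. F. Moore and C. E. Shannon, J. Franklin Inst. **262**, 191 (1956).

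[18] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu and R. Urbanke, IEEE Trans. Inf. Theory **63**, 4298 (2017).

[19] B. Derrida and E. Gardner, J. Phys. C **19**, 2253 (1986); D. Capocaccia, M. Cassandro and P. Picco, J. Stat. Phys. **46**, 493 (1987).
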